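# The Equilibrium of the Jobshop Crossover Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juels's Equilibrium Genetic Algorithm (EGA) rests on Geiringer's description of the limit of repeated crossover on bitstrings. The genetic algorithm against which he tested it uses a different crossover, which acts on orderings of $N$ markers. We determine the limit of this crossover for every infinite population. For $N\ge3$ the limit is uniform unless all members of the population begin with the same nonempty proper subset of markers. The corresponding EGA, started from the uniform population, is therefore random search. For the version of the crossover that treats one random marker per mating, we find two time scales. When $N\ll t\ll N^2$, the population after $t$ generations is close, in average displacement, to one obtained by sorting independent tags. For a fixed number $J\ge2$ of jobs, and for populations that are symmetric within jobs and lie below an explicit relative entropy threshold, worst-case convergence to the uniform population has a cutoff at $\frac12N^2\log N$ generations.

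**Key words:** genetic algorithm, Geiringer's theorem, jobshop scheduling, quadratic dynamical system, cutoff

## 1 Introduction

Crossover on bitstrings destroys the correlations among bits but conserves the frequency of each bit. By a theorem of Geiringer [7], repeated crossover therefore takes an infinite population to the product of its marginals. Juels [9] obtained the EGA by alternating selection with passage to this limit. The algorithm makes progress because the limit retains part of what selection has achieved.

Juels tested the EGA on the jobshop scheduling problem, and the experiment involves two encodings. The conventional genetic algorithm (GA) represents a schedule as an ordering of markers. Its crossover, due to Juels and Wattenberg [10], lets two parents exchange the positions of a marker. The EGA instead gives each marker an independent random *tag* and sorts the tags, as in [1, 15]. This suggests a question that does not seem to have been asked. What is the equilibrium of the GA's own crossover, and do independent tags describe it?

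We show that the equilibrium retains almost nothing. For $N\ge3$, repeated crossover makes the population uniform on all $N!$ orderings, unless all its members begin with the same nonempty proper subset of markers. Theorem 3 gives the limit in every case, and applies to the full operator of [9, 10].

Tags do appear on the way to this limit. Suppose that each mating treats one random marker. For every initial population, and for $N\ll t\ll N^2$, the population at time $t$ is approximately one of sorted independent tags, whose laws are the *initial* laws of the markers' positions (Theorem 5). We then find when this information is lost. For a fixed number of jobs, under a symmetry condition and an entropy condition, the worst-case distance from the uniform population falls from $1$ to $0$ at time $(\frac12+o(1))N^2\log N$ (Theorem 6).

The general framework is that of Rabinovich, Sinclair, and Wigderson [13], who showed that symmetric crossover operators increase entropy. Mitavskiy and Rowe [11] give a general Geiringer theorem for finite populations. Rates of convergence are known for crossover on strings [4, 12]. The closest quantitative results are those of Caputo, Labbé, and Lacoin [3], who prove cutoff for uniform crossover on bitstrings, and of Caputo and Sinclair [5], who prove convergence in $O(n\log n)$ steps for single-site exchanges in the high-temperature Ising model. In those systems the marginals are conserved. In ours, moving one marker displaces others, and the resulting slow change in the marginals determines the convergence time. We know of no earlier determination of the limit or the rate for this operator.

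Section 2 defines the operator and finds its limit. We treat tags in section 3 and the convergence time in section 4. Section 5 lists some open problems.

## 2 Infinite populations of orderings

### 2.1 Marker crossover

An *ordering* $\sigma=\sigma_1\ldots\sigma_N$ is an arrangement of markers labelled $1,\ldots,N$. Let $X_i(\sigma)$ be the position of marker $i$, let $\sigma^{\neg i}$ be the ordering with $i$ deleted, and let $A_x(\sigma)=\{\sigma_1,\ldots,\sigma_x\}$. To *move* $i$ to position $b$ is to set $X_i=b$ while keeping $\sigma^{\neg i}$. The markers that $i$ passes are *pushed* by one position.

The *basic step* with label $i$ acts on a pair $(\sigma,\tau)$. It moves $i$ to position $X_i(\tau)$ in $\sigma$, and to position $X_i(\sigma)$ in $\tau$. For example, label $2$ takes $(123,231)$ to $(213,321)$. Marker $3$ comes first in a child, although it comes first in neither parent.

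A *marker crossover* draws a random finite sequence of labels, independently of the parents, and applies the corresponding basic steps in succession. We require that each one-term sequence $(i)$ have probability $p_i>0$. The operator of [9, 10], which uses $j,j+1,\ldots,k$ for random $j\le k$, is a marker crossover.

An infinite population is a probability distribution $\pi$ on orderings. A marker crossover $Q$ takes it to $Q(\pi)$, the law of the first child of two independent samples. We write $C_i$ for the map given by the basic step with label $i$, and call

$$C=\frac1N\sum_iC_i$$

*single-marker crossover*. Observe that $C_i(\pi)$ is the product of the laws of $X_i$ and $\sigma^{\neg i}$.

Logarithms are natural, $H$ denotes entropy, and $D(\cdot\|\cdot)$ denotes relative entropy. Let $U$ be the uniform population, and put $D(\pi)=D(\pi\|U)=\log N!-H(\pi)$. Finally, let $I_i(\pi)=D(\pi\|C_i(\pi))$ be the mutual information between $X_i$ and $\sigma^{\neg i}$. The entropy argument of [13] takes the following form.

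**Lemma 1** *For every marker crossover, $H(Q(\pi))\ge H(\pi)+\sum_ip_iI_i(\pi)$.*

**Proof.** A basic step is an involution on pairs and commutes with exchanging the parents. For a fixed sequence of labels, the two children thus have the same law and have joint entropy $2H(\pi)$. Each therefore has entropy at least $H(\pi)$. For the sequence $(i)$ this entropy is $H(\pi)+I_i(\pi)$. The lemma follows by concavity of $H$. $\square$

### 2.2 Equilibrium populations

Call $\pi$ an *equilibrium* if $I_i(\pi)=0$ for all $i$. Every basic step then preserves $\pi\otimes\pi$. By Lemma 1, the equilibria are exactly the fixed points of $Q$.

Call $x\in\{1,\ldots,N-1\}$ a *cut* of $\pi$ if $A_x$ is constant on the support of $\pi$. The cuts divide the positions into *blocks*, each occupied by a fixed set of markers. Define a population $\pi^\infty$ by ordering these blocks independently. Blocks of three or more markers are ordered uniformly, and smaller blocks keep the laws that they have under $\pi$.

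**Lemma 2** *If $\pi$ is an equilibrium, then $\pi=\pi^\infty$.*

**Proof.** Let $\Omega$ be the support of $\pi$, and $P_i$ the support of $X_i$. By independence, $\Omega$ is closed under moving $i$ to any position in $P_i$.

First, $P_i$ is an interval. Let $a<b$ lie in $P_i$, take $\sigma\in\Omega$ with $\sigma_a=i$, and put $j=\sigma_{a+1}$. Moving $i$ to $b$ shows that $a\in P_j$. Moving $j$ to $a$ in $\sigma$ then shows that $a+1\in P_i$.

Call $x$ *open* if some $P_i$ contains both $x$ and $x+1$. Suppose that this holds, and that $x\in P_k$ with $k\ne i$. In any member of $\Omega$, move $i$ to $x+1$ and then $k$ to $x$. Marker $i$ now follows $k$, so moving $i$ to $x$ pushes $k$ to $x+1$. Hence $x+1\in P_k$. It follows that $\Omega$ is closed under exchanging the markers at positions $x$ and $x+1$.

If $x$ is not open, each interval $P_k$ lies in $[1,x]$ or in $[x+1,N]$, so $x$ is a cut. Thus $\Omega$ consists of all orderings that respect the blocks.

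Let $x$ and $x+1$ lie in one block. For each marker $i$ of that block put $\lambda_i=\Pr[X_i=x+1]/\Pr[X_i=x]$. If $\sigma_x=i$ and $\sigma_{x+1}=j$, their exchange is both a move of $i$ and a move of $j$. It therefore multiplies $\pi(\sigma)$ by $\lambda_i=1/\lambda_j$. This holds for all distinct $i,j$ in the block, so three markers force every $\lambda_i$ to equal $1$. In a block of two, the factor depends only on the order within that block. Hence $\pi$ has the stated product form. $\square$

### 2.3 Repeated crossover

There are many equilibria, including every point mass, and we must show that a trajectory acquires no new cut in the limit. Excluding such boundary limits is the usual difficulty in proving convergence of quadratic systems; see [5]. We use a sum of logarithms, in the manner of the average Lyapunov functions of [8].

**Theorem 3** *For every marker crossover $Q$ and every population $\pi$, $\lim_{t\to\infty}Q^t(\pi)=\pi^\infty$.*

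**Proof.** Write $\pi_t=Q^t(\pi)$. By Lemma 1 and continuity, every limit point is an equilibrium.

Suppose first that $N\ge3$ and that $\pi$ has no cut. An ordering crossed with itself is unchanged, so supports never shrink and no $\pi_t$ has a cut. If $U$ is a limit point, monotonicity of entropy gives $\pi_t\to U$. Assume that it is not. Then every limit point has a cut, by Lemma 2. It also has a block of size at least two, since its entropy is at least $H(\pi)>0$.

Put $q_x(t)=1-\max_A\Pr_{\pi_t}[A_x=A]$, which is positive. We shall prove

$$\liminf_{t\to\infty}\ \sum_{x=1}^{N-1}\log\frac{q_x(t+2)}{q_x(t)}>0. \tag{1}$$

This is a contradiction, because $\sum_x\log q_x(t)\le0$. By compactness it suffices to prove (1) along each sequence of times on which $\pi_t$ converges, say to $\pi^*$. Along this sequence $\pi_{t+1}$ and $\pi_{t+2}$ also tend to $\pi^*$. The terms for which $x$ is not a cut of $\pi^*$ thus tend to zero.

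Let $x$ be a cut of $\pi^*$, with $A_x=A$. Call an ordering *good* if $A_x=A$, and *bad* otherwise. At all sufficiently late times under consideration, $q_x$ is the mass of bad orderings. Each basic step permutes the set of pairs of good orderings. A pair with a bad member therefore has a bad child.

For bad $\tau,\tau'$, let $B_\nu(\tau,\tau')$ be the expected number of children equal to $\tau'$ when $\tau$ is crossed with a sample from $\nu$, counting only matings in which that sample is good. Since $\tau$ may be either parent,

$$\pi_{t+1}(\tau')\ge\sum_{\tau\text{ bad}}\pi_t(\tau)B_{\pi_t}(\tau,\tau').$$

Consequently $\liminf q_x(t+2)/q_x(t)$ is at least the smallest row sum of $B_{\pi^*}^2$. The row sums of $B_{\pi^*}$ are at least $1$, so the corresponding term of (1) has nonnegative lower limit.

Now choose a cut $x$ adjacent to a block of size at least two. By reversing positions if necessary, assume that the block ends at $x$. Let $\tau$ be bad.

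*Case 1: $A_{x-1}(\tau)$ contains a marker outside $A$.* Choose $i\in A$ with $X_i(\tau)>x$, and cross $\tau$ with any good $\sigma$ at label $i$. The child of $\sigma$ has $i$ beyond position $x$. In the child of $\tau$, the marker outside $A$ is still at a position at most $x$. Both children are bad, so row $\tau$ of $B_{\pi^*}$ has sum greater than $1$.

*Case 2: $A_{x-1}(\tau)\subset A$.* Then $\tau_x\notin A$, and some marker $j$ of the chosen block lies in $A_{x-1}(\tau)$. By Lemma 2, the support of $\pi^*$ contains an ordering with $j$ at $x$. Crossing $\tau$ with it at label $j$ pushes $\tau_x$ to $x-1$. This gives a child that falls under Case 1.

Thus every row sum of $B_{\pi^*}^2$ exceeds $1$ for this cut. This proves (1), and so $\pi_t\to U$.

For general $\pi$, the cuts persist, and the law of the order within each block evolves under a marker crossover of its own. It tends to the uniform law if the block has at least three markers. On a block of two, a basic step with a label in that block exchanges the parents' orders, so the law is conserved. Every limit point is an equilibrium with these block laws, and equals $\pi^\infty$ by Lemma 2. $\square$

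**Remarks.** Let $N\ge3$. The orderings $12\ldots N$ and $23\ldots N1$ differ by a single move, but a population containing both has no cut. Crossover alone takes it to $U$.

Tournament selection applied to $U$ leaves every ordering with positive probability, so crossover to equilibrium restores $U$. An EGA built from marker crossover and started at $U$ is thus uniform random search, whatever the objective function.

## 3 Independent tags

From now on we consider single-marker crossover, and write $\pi_t=C^t(\pi)$. Let $m_i^t$ be the law of $X_i$ under $\pi_t$, and $F_i^t$ its distribution function.

### 3.1 The lineage of an ordering

Draw $\sigma^0$ from $\pi$. To obtain $\sigma^{t+1}$ from $\sigma^t$, choose a uniform label $i$ and move it to an independent sample from $m_i^t$. Then $\sigma^t$ has law $\pi_t$. Since $\sum_iF_i^t(x)=x$, we may define, for $0\le x\le N$,

$$R_x=\sum_{i\notin A_x(\sigma^t)}F_i^t(x)=\sum_{i\in A_x(\sigma^t)}\bigl(1-F_i^t(x)\bigr). \tag{2}$$

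**Lemma 4** *The following hold for every population.*

1. *Given $\sigma^t$, the marker at $x$ is pushed right with probability $R_x/N$ and left with probability $R_{x-1}/N$. Moreover, $0\le R_x\le\min(x,N-x)$ and $|R_x-R_{x-1}|\le1$.*
2. *For $1\le x<N$,*
$$F_j^{t+1}(x)-F_j^t(x)=\frac1NE\bigl[R_x(\mathbf 1[\sigma^t_{x+1}=j]-\mathbf 1[\sigma^t_x=j])\bigr]. \tag{3}$$
3. *The laws $m_j^t$ and $m_j^0$ have a coupling with mean distance at most $\sqrt t+t/N$. In particular, $\sum_x|F_j^t(x)-F_j^0(x)|\le\sqrt t+t/N$.*

**Proof.** A push to the right occurs when a marker beyond $x$ moves to a position at most $x$. A push to the left occurs when a marker before $x$ moves to a position at least $x$. The two expressions in (2) give the probabilities. Also, $R_x$ is the mean of $|A_x(\sigma^t)\setminus A_x(\tau)|$ over an independent $\tau$ drawn from $\pi_t$. This size is at most $\min(x,N-x)$, and changes by at most one when $x$ increases by one.

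Choosing label $j$ replaces $X_j$ by a sample from its own law, which leaves that law unchanged. The law therefore evolves through pushes alone, giving (3).

It follows that $m_j^t$ is the law at time $t$ of a chain which, at each time, steps from $x$ to $x+1$ with probability $E[R_x\mid X_j=x]/N$, and to $x-1$ with probability $E[R_{x-1}\mid X_j=x]/N$. Its displacement is a martingale of variance at most $t$ plus a drift of size at most $t/N$. This proves part 3. $\square$

### 3.2 How well do tags describe the population?

We take a marker's tag from the position at which it was last inserted. Subag [16] uses the smallness of accumulated pushes in a related way for the random insertion shuffle.

**Theorem 5** *Let $\pi$ be any population and $t\ge0$. Let $T_1,\ldots,T_N$ be independent, with $T_j$ distributed as the position of $j$ under $\pi$. Let $\tilde\sigma$ list the markers by increasing tag, with ties broken arbitrarily. The tags can be coupled with a sample $\sigma$ from $C^t(\pi)$ so that*

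$$E|X_j(\sigma)-T_j|\le8\sqrt t+Ne^{-t/N}\quad\text{for every }j, \tag{4}$$

*and*

$$\frac1N\sum_jE|X_j(\sigma)-X_j(\tilde\sigma)|\le16\sqrt t+2Ne^{-t/N}. \tag{5}$$

Both bounds are $o(N)$ when $N\ll t\ll N^2$.

**Proof.** We may assume $t\le N^2$, since otherwise the bounds are trivial. Take $\sigma=\sigma^t$ and condition on the sequence of labels. The insertion positions are then independent. If $j$ was last moved at step $s$, its insertion position $b_j$ has law $m_j^s$. Use Lemma 4(3), with fresh randomness for each marker, to couple $b_j$ with a tag $T_j$ of law $m_j^0$. If $j$ was never moved, draw $T_j$ afresh. For every sequence of labels, the tags then have the required product law.

Now remove the conditioning. Let $Y_s$ be the signed sum of the pushes received by $j$ up to time $s$. By Lemma 4(1) and Doob's inequality, $E\max_{s\le t}|Y_s|\le2\sqrt t+t/N$. If $j$ has been moved, then $|X_j(\sigma)-b_j|\le2\max_{s\le t}|Y_s|$. The probability that it has not is at most $e^{-t/N}$. Hence

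$$E|X_j(\sigma)-T_j|\le5\sqrt t+3t/N+Ne^{-t/N},$$

which gives (4). Sorting minimizes $\sum_j|X_j-T_j|$ over all orderings, so (5) follows from the triangle inequality. $\square$

This justifies the independence *between* tags in the encoding of [9], over the stated range of times. That encoding also makes the bits *within* each tag independent, which is a further restriction.

## 4 The time to equilibrium

In a jobshop instance with $J$ jobs and $M$ machines, there are $N=JM$ markers, $M$ of each of $J$ colors. The schedule depends only on the sequence of colors. Call a population *symmetric* if it is invariant under relabelling markers within colors. The uniform population is symmetric, and both $C$ and selection on schedules preserve symmetry.

Let $\beta$ be uniform on the orderings in which the markers of color $1$ come first. It is symmetric, and $D(\beta)=\log\binom NM$. It has a cut, so it never approaches $U$. The entropy threshold in the following theorem therefore cannot be raised to $\log\binom NM$.

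**Theorem 6** *Fix $J\ge2$, $0<\delta<1$ and $0<\epsilon<\frac12$, and let $M\to\infty$. Let $\mathcal P$ be the set of symmetric populations with $D(\pi)\le(1-\delta)\log\binom NM$. Then, uniformly in the indicated ranges,*

$$\max_{\pi\in\mathcal P}\|C^t(\pi)-U\|_{TV}\longrightarrow
\begin{cases}
1,& N\log N\le t\le(\frac12-\epsilon)N^2\log N,\\[2pt]
0,& t\ge(\frac12+\epsilon)N^2\log N.
\end{cases}$$

### 4.1 Sketch of proof

We follow the expected excess of each color among the first $x$ positions, which we call the *profile*. We first show that a population whose profile is far from flat keeps gaining entropy. The profile must therefore become nearly flat within $O(N^2)$ generations. From then on, its norm decays at least as fast as a constant times $e^{-t/N^2}$. Once its relative size is well below $N^{-1/2}$, crossover is nearly indistinguishable from uniform random insertion, which mixes quickly. For the lower bound, we exhibit a profile that decays no faster.

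We use the following notation. If position $x$ holds color $c$, let $\xi(x)\in\mathbb R^J$ be the $c$-th unit vector minus $(1/J,\ldots,1/J)$. Put

$$Z(x)=\sum_{y\le x}\xi(y),\qquad u_t(x)=E_{\pi_t}Z(x),\qquad \nabla u(x)=u(x)-u(x-1).$$

The profile is $u_t$. Let $|\cdot|$ be the Euclidean norm and $d(x)=\min(x,N-x)$. The coordinates of $u(x)$ sum to zero, and

$$|\xi|\le1,\qquad|\nabla u|\le1,\qquad|Z(x)|\le d(x).$$

When time is suppressed, $u_c$ denotes coordinate $c$. Color $c$ occupies position $x$ with probability $1/J+\nabla u_c(x)$. By symmetry, a marker $i$ of color $c$ has

$$F_i(x)=x/N+u_c(x)/M. \tag{6}$$

Let $t_0=\lceil N\log N\rceil$. Constants in $O(\cdot)$ depend only on $J$ and on any fixed test functions.

### 4.2 Proof of theorem: reaching a nearly flat profile

We begin with a variance recursion of the kind used by Wilson [17].

**Lemma 7** *Let $\varphi$ be smooth on $[0,1]$, with $|\varphi|\le1$, $|\varphi'|\le\Lambda$ and $|\varphi''|\le\Lambda^2$, where $1\le\Lambda\le\sqrt N$. Let $\Phi$ be the sum of $\varphi(X_j/N)$ over the markers of one color. For every $\pi$ and every $t\ge t_0$, $\mathrm{Var}_{\pi_t}\Phi\le14\Lambda^2N$.*

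**Proof.** Write $\Phi_t=\Phi(\sigma^t)$ and $V_t=\mathrm{Var}\,\Phi_t$. By Lemma 4(1) and Taylor's formula, pushes change any one summand by at most $2\Lambda^2/N^2$ in conditional expectation. Adding the effect of the move itself gives

$$E[\Phi_{t+1}\mid\sigma^t]=(1-1/N)\Phi_t+E\Phi_t/N+\theta_t,\qquad|\theta_t|\le2\Lambda^2/N.$$

Also $|\Phi_{t+1}-\Phi_t|\le3\Lambda$. By convexity of the square,

$$V_{t+1}\le\Bigl((1-1/N)\sqrt{V_t}+2\Lambda^2/N\Bigr)^2+9\Lambda^2\le(1-1/N)V_t+4\Lambda^4/N+9\Lambda^2.$$

Since $V_0\le N^2$, iteration gives $V_t\le N+4\Lambda^4+9\Lambda^2N$ for $t\ge t_0$. $\square$

Approximate the indicator of $[0,x/N]$ by a smooth function with a transition of width $N^{-1/4}$. This changes the count of a color by $O(N^{3/4})$, and Lemma 7 applies with $\Lambda=O(N^{1/4})$. We obtain

$$\max_xE_{\pi_t}|Z(x)-u_t(x)|=O(N^{3/4})\qquad(t\ge t_0). \tag{7}$$

The next lemma rests on computing one covariance in two ways.

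**Lemma 8** *For every $\eta>0$ there is $\gamma>0$ with the following property for all large $M$. If $\pi\in\mathcal P$, $t\ge t_0$ and $\sum_iI_i(\pi_t)\le\gamma$, then $\max_x|u_t(x)|\le\eta N$.*

**Proof.** Otherwise there is a sequence of such populations $\nu=\pi_t$, with $M\to\infty$, for which $\sum_iI_i(\nu)\to0$ and $\max_x|u(x)|>\eta N$. By symmetry, each $I_i(\nu)$ is $o(1/N)$, and each marker occupies any given position with probability at most $1/M$.

Pass to a subsequence on which the distribution function of $X_i/N$, for $i$ of color $c$, converges uniformly to a function $f_c$. Each $f_c$ is Lipschitz, and the densities $\rho_c=f_c'$ satisfy $\sum_c\rho_c=J$ almost everywhere.

Fix colors $c,c'$ and smooth functions $\varphi,\psi$. Let $\Phi$ be the sum of $\varphi(X_j/N)$ over color $c$, and $\Psi$ the sum of $\psi(X_j/N)$ over color $c'$. For a marker $i$ of color $c$, put

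$$W=\bigl(\varphi(X_i/N)-E_\nu\varphi(X_i/N)\bigr)(\Psi-E_\nu\Psi).$$

By symmetry, $E_\nu W=\mathrm{Cov}_\nu(\Phi,\Psi)/M$.

Let $\nu'=C_i(\nu)$. Lemma 7 gives $E_\nu W^2=O(N)$. The same bound holds under $\nu'$, since one move changes $\Psi$ by $O(1)$. The Cauchy–Schwarz inequality and the standard bound $\sum_\sigma(\sqrt{\nu(\sigma)}-\sqrt{\nu'(\sigma)})^2\le D(\nu\|\nu')$ yield

$$|E_\nu W-E_{\nu'}W|^2\le2I_i(\nu)\,(E_\nu W^2+E_{\nu'}W^2)=o(1).$$

We may thus compute under $\nu'$, where $X_i$ is independent of $\sigma^{\neg i}$. Let $Y_j$ be the position of $j$ in $\sigma^{\neg i}$, so that $X_j=Y_j+\mathbf 1[Y_j\ge X_i]$. With sums over markers $j\ne i$ of color $c'$,

$$\Psi=\mathbf 1[c=c']\,\psi(X_i/N)+\sum_j\psi(Y_j/N)+\frac1N\sum_j\mathbf 1[Y_j\ge X_i]\,\psi'(Y_j/N)+O(1/N).$$

The second term is independent of $X_i$. The conditional mean of the third, given $X_i$, is $J^{-1}\int_{X_i/N}^1\psi'\rho_{c'}+o(1)$, uniformly in $X_i$. Put

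$$k_c(x,y)=f_c(\min(x,y))-f_c(x)f_c(y).$$

If $X$ has density $\rho_c$, then $\mathrm{Cov}(\varphi(X),\mathbf 1[X\le y])=-\int\varphi'(x)k_c(x,y)\,dx$. Therefore

$$\frac{\mathrm{Cov}_\nu(\Phi,\Psi)}M\longrightarrow\mathbf 1[c=c']\,\mathrm{Cov}_{\rho_c}(\varphi,\psi)-\frac1J\iint\varphi'(x)\psi'(y)\,k_c(x,y)\rho_{c'}(y)\,dx\,dy.$$

The left side is unchanged when $(c,\varphi)$ and $(c',\psi)$ are exchanged. As the test functions are arbitrary,

$$k_c(x,y)\rho_{c'}(y)=k_{c'}(x,y)\rho_c(x)\quad\text{almost everywhere.} \tag{8}$$

Let $(a_c,b_c)$ be the interval on which $0<f_c<1$. On its square $k_c$ is positive, so (8) with $c=c'$ shows that $\rho_c$ is the uniform density on this interval. If the intervals of $c$ and $c'$ overlap, then for $x<y$ in the overlap, (8) reads

$$\frac{(x-a_c)(b_c-y)}{b_c-a_c}=\frac{(x-a_{c'})(b_{c'}-y)}{b_{c'}-a_{c'}}.$$

These polynomials must be identical, so the intervals coincide.

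The intervals are thus pairwise equal or disjoint. They are not all $(0,1)$, because $\max|u|>\eta N$. Since $\sum_c\rho_c=J$, the leftmost is $(0,r/J)$ and is shared by $r$ colors, for some $1\le r<J$.

By Markov's inequality, with $\nu$-probability $1-o(1)$ these colors fill all but $o(N)$ of the first $rM$ positions. Under $U$ this event has probability at most $e^{o(N)}/\binom N{rM}$. Any event $S$ satisfies $D(\nu)\ge\nu(S)\log(1/U(S))-\log2$. Since $\binom N{rM}\ge\binom NM=e^{\Theta(N)}$, we get

$$D(\nu)\ge(1-o(1))\log\binom NM.$$

But $D(\nu)\le D(\pi)$ by Lemma 1, and this contradicts $\pi\in\mathcal P$. $\square$

### 4.3 Proof of theorem: decay of the profile

Let $w_x=1/(x(N-x))$. For functions from $\{0,\ldots,N\}$ to $\mathbb R^J$ that vanish at both ends, define

$$\langle u,\tilde u\rangle=\sum_{x=1}^{N-1}w_x\,u(x)\cdot\tilde u(x),\qquad\|u\|^2=\langle u,u\rangle,\qquad\mathcal E(u)=\sum_{x=1}^N|\nabla u(x)|^2.$$

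The operator $\mathcal Lu(x)=-x(N-x)\bigl(u(x+1)-2u(x)+u(x-1)\bigr)$ is self-adjoint, and $\langle u,\mathcal Lu\rangle=\mathcal E(u)$. In each coordinate it has the positive eigenfunction $x(N-x)$, with eigenvalue $2$. By the Perron–Frobenius theorem this eigenvalue is the smallest. The absolute row sums are at most $N^2$, so the spectrum lies in $[2,N^2]$. In particular,

$$2\|u\|^2\le\mathcal E(u),\qquad\|\mathcal Lu\|^2\le N^2\mathcal E(u). \tag{9}$$

We also have $w_x\le2/(Nd(x))$. Hardy's inequality, applied from each end to the middle, gives

$$\sum_{x=1}^{N-1}\frac{|u(x)|^2}{d(x)^2}\le4\mathcal E(u). \tag{10}$$

Put $\mathcal E_t=\mathcal E(u_t)$ and $\zeta_t=(1+\max_xE_{\pi_t}|Z(x)|)/N$, so that $1/N\le\zeta_t\le1$.

**Lemma 9** *There is a constant $K=K(J)$ such that, for every symmetric population and every $t$,*

$$\|u_{t+1}\|^2\le\|u_t\|^2-(1-K\zeta_t)\,\mathcal E_t/N^2.$$

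**Proof.** We suppress $t$. By (2) and (6), $R_x=x(N-x)/N-Z(x)\cdot u(x)/M$. Summing (3) over each color gives

$$u_{t+1}=u-N^{-2}\mathcal Lu+r,\qquad r(x)=-\frac J{N^2}E\bigl[(Z(x)\cdot u(x))\,(\xi(x+1)-\xi(x))\bigr]. \tag{11}$$

It is immediate that $\|r\|\le2J\zeta\|u\|/N$.

We need a finer estimate of $\langle u,r\rangle$. Let $\Gamma(x)$ be the matrix $w_xu(x)u(x)^T$, with $\Gamma(0)=\Gamma(N)=0$. Summation by parts gives

$$\langle u,r\rangle=\frac J{N^2}\sum_{x=1}^NE\bigl[\xi(x)^T\Gamma(x)\xi(x)+\xi(x)^T\,\nabla\Gamma(x)\,Z(x-1)\bigr]. \tag{12}$$

When position $x$ holds color $c$, we have $\xi(x)\cdot u(x)=u_c(x)$. For $x<N$, the first term in (12) therefore has mean

$$w_x\sum_c\bigl(1/J+\nabla u_c(x)\bigr)u_c(x)^2=w_x|u(x)|^2/J+O\bigl(\zeta N\,w_x|u(x)||\nabla u(x)|\bigr).$$

By (10) and Cauchy–Schwarz, $\sum_xw_x|u(x)||\nabla u(x)|\le4\mathcal E/N$. These errors thus sum to $O(\zeta\mathcal E)$.

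The mean of the second term in (12) is at most $\zeta N\|\nabla\Gamma(x)\|_{op}$ in absolute value. For $2\le x\le N-1$ we have $w_x\le2w_{x-1}$ and $|w_x-w_{x-1}|\le8/(Nd(x-1)^2)$. Hence

$$\|\nabla\Gamma(x)\|_{op}\le|\nabla u(x)|\bigl(w_x|u(x)|+2w_{x-1}|u(x-1)|\bigr)+\frac{8|u(x-1)|^2}{Nd(x-1)^2}.$$

At $x=1$ and $x=N$ the norm equals $|\nabla u(x)|^2/(N-1)$. By (10) again, $\sum_x\|\nabla\Gamma(x)\|_{op}=O(\mathcal E/N)$. We conclude that

$$\langle u,r\rangle=\bigl(\|u\|^2+O(\zeta\mathcal E)\bigr)/N^2.$$

By (9), both $\|r\|^2$ and $N^{-2}|\langle\mathcal Lu,r\rangle|$ are $O(\zeta\mathcal E/N^2)$. Therefore

$$\|u_{t+1}\|^2=\|u-N^{-2}\mathcal Lu\|^2+2\|u\|^2/N^2+O(\zeta\mathcal E/N^2).$$

For $\lambda\in[2,N^2]$, convexity gives $\lambda/N^2+2/\lambda\le1+2/N^2$, and so

$$\Bigl(1-\frac\lambda{N^2}\Bigr)^2+\frac2{N^2}\le1-\frac\lambda{N^2}\Bigl(1-\frac2{N^2}\Bigr).$$

Expanding $u$ in eigenfunctions of $\mathcal L$ and using $\zeta\ge1/N$ proves the lemma. $\square$

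Put $v_t=\|u_t\|^2/N$. Then

$$\frac{v_t}2\le\frac{\max_x|u_t(x)|}N\le(2v_t)^{1/3}. \tag{13}$$

The first inequality follows from $w_x|u(x)|\le2/N$. For the second, suppose that $|u(x)|=h$. Then $|u|\ge h/2$ on at least $h/2$ positions, each of weight at least $4/N^2$.

**Lemma 10** *There is $v^*=v^*(J)>0$ with the following property for all large $M$. If $\pi$ is symmetric, $t_1\ge t_0$ and $v_{t_1}\le v^*$, then*

$$\sum_{s\ge t}\mathcal E_s\le2N^3v_t\qquad(t\ge t_1), \tag{14}$$

*and, for $0\le s\le N^2\log N$,*

$$\zeta_{t_1+s}=O\bigl(v_{t_1}^{1/3}e^{-s/(3N^2)}+N^{-1/4}\bigr),\qquad v_{t_1+s}=O\bigl(v_{t_1}e^{-2s/N^2}\bigr). \tag{15}$$

**Proof.** By (7) and (13), $\zeta_t\le(2v_t)^{1/3}+O(N^{-1/4})$ for $t\ge t_0$. Choose $v^*$ so that $v_t\le v^*$ implies $K\zeta_t\le\frac12$ for large $M$. Lemma 9 then shows by induction that

$$\|u_{t+1}\|^2\le\|u_t\|^2-\mathcal E_t/(2N^2)$$

for all $t\ge t_1$. Summing gives (14).

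By (9) we also have $v_{t_1+s}\le v_{t_1}e^{-s/N^2}$, which gives the first bound in (15). That bound implies $N^{-2}\sum_{s\le N^2\log N}\zeta_{t_1+s}=O(1)$. Finally, Lemma 9 and (9) give $v_{t+1}\le v_t\exp(-2(1-K\zeta_t)/N^2)$. Multiplying these inequalities proves the second bound. $\square$

### 4.4 Proof of theorem: the upper bound

*Random insertion* moves a uniform marker to a uniform position. It is the mutation operator of [9, 10]. We use the following known bound, obtained by the comparison method of [6]; see [14, section 4.3], and [2] for the sharp mixing time.

**Theorem (Random insertion)** *There is $L_0=O(N\log N)$ such that the law $\nu$ after $L_0$ random insertions, from any starting ordering, satisfies $N!\sum_\sigma(\nu(\sigma)-1/N!)^2\to0$.*

By Cauchy–Schwarz, after $L=2L_0$ insertions every ordering has probability $(1+o(1))/N!$, uniformly over starting laws.

Let $\pi\in\mathcal P$, and take $\gamma$ from Lemma 8 with $\eta=v^*/2$. By Lemma 1, $D(\pi_t)$ falls by at least $\gamma/N$ at every step with $\sum_iI_i(\pi_t)>\gamma$. Since $D(\pi)\le N$, there is a time $t_1\in[t_0,t_0+\lceil N^2/\gamma\rceil]$ at which $\sum_iI_i\le\gamma$. Lemma 8 and (13) give $v_{t_1}\le v^*$.

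Put $t_2=t_1+\lceil\frac12(1+\epsilon)N^2\log N\rceil$. By Lemma 10, $v_{t_2}=O(N^{-1-\epsilon})$ and $\sum_{t\ge t_2}\mathcal E_t=O(N^{2-\epsilon})$. The next $N^2$ steps contain $\lfloor N^2/L\rfloor$ disjoint intervals of length $L$. On one of them, say $[s,s+L)$,

$$\sum_{t=s}^{s+L-1}\mathcal E_t=O(LN^{-\epsilon}).$$

Let $\nu$ be the law after $L$ random insertions started from $\pi_s$. Both this process and the lineage are driven by independent pairs consisting of a label and a position. Relative entropy is at most the chi-square divergence. The relative entropy of the lineage's pair at step $t$ with respect to a uniform pair is therefore at most

$$\frac1N\sum_iN\sum_x\bigl(m_i^t(x)-1/N\bigr)^2=\mathcal E_t/M,$$

where we have used (6). Relative entropy adds over independent steps and does not increase under a map. Hence $D(\pi_{s+L}\|\nu)=O(N^{-\epsilon}\log N)$, and

$$D(\pi_{s+L})\le D(\pi_{s+L}\|\nu)+\log\max_\sigma N!\,\nu(\sigma)=o(1).$$

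By Lemma 1 this bound persists at all later times. For large $M$ we have $s+L\le(\frac12+\epsilon)N^2\log N$. Pinsker's inequality now gives the upper bound of Theorem 6, uniformly over $\mathcal P$.

### 4.5 Proof of theorem: the lower bound

Take $\pi=(1-a)U+a\beta$, where $0<a\le1-\delta$ is a small constant to be chosen. By convexity of $D$, we have $\pi\in\mathcal P$. Let $\mu_t$ be the first coordinate of $\sum_xu_t(x)$. Equivalently,

$$\mu_t=\frac{M(N+1)}2-\sum_{j\text{ of color }1}E_{\pi_t}X_j.$$

Then $\mu_0=aM(N-M)/2$. Also $v_0\le a^2$, because $|u_0(x)|\le a\,d(x)$.

Lemma 4(3) and (6) give $\sum_x|u_{t_0}(x)-u_0(x)|=o(N^2)$. Since $w_x|u_{t_0}(x)-u_0(x)|\le4/N$, this implies $\|u_{t_0}-u_0\|^2=o(N)$. Hence $\mu_{t_0}=\mu_0+o(N^2)$ and, for large $M$, $v_{t_0}\le2a^2$. For small $a$, Lemma 10 applies with $t_1=t_0$.

We sum the first coordinate of (11) over $x$. The term $\mathcal Lu$ contributes $2\mu_t$. Suppressing time and summing by parts, we have

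$$\sum_xr_1(x)=\frac J{N^2}\sum_{x=1}^NE\Bigl[\xi_1(x)\bigl(\xi(x)\cdot u(x)+Z(x-1)\cdot\nabla u(x)\bigr)\Bigr].$$

Here $E[\xi_1(x)\,\xi(x)\cdot u(x)]=u_1(x)/J+O(|u(x)||\nabla u(x)|)$. This error and the remaining term are both $O(\zeta N|\nabla u(x)|)$. As $\sum_x|\nabla u(x)|\le\sqrt{N\mathcal E}$, we obtain

$$\mu_{t+1}=(1-N^{-2})\mu_t+O\bigl(\zeta_t\sqrt{\mathcal E_t/N}\bigr). \tag{16}$$

Divide the time after $t_0$ into periods of $N^2$ steps, indexed by integers $0\le k\le\frac12\log N$. By (14), (15) and Cauchy–Schwarz, the sum of $\sqrt{\mathcal E_t/N}$ over period $k$ is $O(aN^2e^{-k})$. Throughout that period,

$$\zeta_t=O(a^{2/3}e^{-k/3}+N^{-1/4}),\qquad(1-N^{-2})^{-(t+1-t_0)}=O(e^k).$$

None of these constants depends on $a$. Iterating (16) therefore gives, for $0\le s\le\frac12N^2\log N$,

$$(1-N^{-2})^{-s}\mu_{t_0+s}=\mu_{t_0}+O\bigl(aN^2(a^{2/3}+N^{-1/4}\log N)\bigr).$$

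Fix $a$ so small that the right side is at least $\mu_0/2$ for all large $M$. Then $\mu_t=\Omega(N^{3/2+\epsilon})$ for $t_0\le t\le(\frac12-\epsilon)N^2\log N$.

Let $\Phi$ be the sum of $X_j/N$ over color $1$. Its means under $U$ and $\pi_t$ differ by $\mu_t/N=\Omega(N^{1/2+\epsilon})$. Its variance under both is $O(N)$, by Lemma 7 and the fact that $U$ is a fixed point. Chebyshev's inequality gives $\|\pi_t-U\|_{TV}\ge1-O(a^{-2}N^{-2\epsilon})$. This completes the proof of Theorem 6. $\square$

## 5 Concluding remarks and open problems

On bitstrings, the independence that crossover produces is its true equilibrium. For single-marker crossover the two are separated. Independent tags describe the population approximately when $N\ll t\ll N^2$, but in the absence of a cut the pushes eventually erase the information that the tags carry. An EGA for this operator must be based on the intermediate state, and the tag encoding of [9] has this form.

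Theorem 3 covers the full operator of [9, 10], while Theorems 5 and 6 assume a new partner for each basic step. The rate of convergence when a whole range of labels is exchanged with one partner remains open.

Theorem 6 also keeps the number of jobs fixed. It would be desirable to treat $J$ growing with $M$, and populations above the entropy threshold that have no cut. The latter converge to $U$ by Theorem 3, but a rate would require knowing how quickly crossover opens a cut that is only slightly violated.

Finally, we have studied crossover without selection. It would be interesting to know how much selection is needed to offset the loss of information described here.
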